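# Self-Attention as a Bayes-Optimal In-Context Sampler: From Exponential to Polynomial Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context sampling asks a frozen transformer to turn i.i.d. examples into a new draw from their distribution. Adibi et al. showed that transformers can simulate closed-form diffusion, and proposed forward–backward particle dynamics as an analogy for the U-shaped layerwise geometry of language models. We determine what a forward–backward mechanism achieves statistically in high dimension. Our network is one softmax head with scalar weights and no feedforward layers. It is run with value matrix $-I$, given a uniformly random token, and then run with value matrix $+I$.

For a nonparametric class of densities on the sphere in $\mathbb R^d$ and prompts of polynomial length, we identify the law of the generated token as $d\to\infty$. The network recovers the log-density one harmonic degree at a time, reaching degree $l$ at effective depth of order $d^{l-1}$. Under logistic Gaussian process priors, its Kullback–Leibler error at an explicit depth converges to the Bayes risk, including the constant. On the same targets, the exact closed-form diffusion flow does no better than ignoring the prompt unless the prompt is exponentially long.

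## 1 Introduction

In-context learning lets a trained transformer solve a new problem from its prompt alone [1]. Most of its theory concerns prediction. Adibi, Jafari, Ghavamzadeh and Daneshmand [2] considered the generative version,

$$
\underbrace{x_1,\dots,x_n\sim_{\text{i.i.d.}}P}_{\text{prompt}}\quad\longmapsto\quad \underbrace{x_{n+1}\sim P}_{\text{completion}} .
$$

They constructed transformers that simulate two samplers. Closed-form diffusion [3] leaves the context in place. Estimation-free sampling (EFS) [4] pushes the context toward a uniform distribution, inserts a new point, and reverses the motion. They also observed that the hidden states of pretrained models approach the uniform distribution on the sphere and then leave it, as in the second sampler.

Their theorems do not say whether the output follows $P$, or what is gained by moving the context. One motivation for EFS was the curse of dimensionality in score estimation [4], and token embeddings are high-dimensional. This suggests the following question.

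> *Can self-attention, by making its prompt uniform and then returning, sample accurately in high dimension from polynomially many examples?*

For the distributions studied here it can, and asymptotically no algorithm does better.

### Contributions

*A barrier for closed-form diffusion.* With $e^{o(d)}$ examples, the closed-form diffusion flow, stopped at any time, is asymptotically no more accurate than a uniformly random token (Theorem 1).

*The law of the generated token.* For every fixed $k$ and polynomial $n\gtrsim d^k$, we find the output density of forward–backward self-attention at all effective depths $O(d^{k-1})$. The network acts as an explicit spectral filter on $\log(dP/d\sigma)$, where $\sigma$ is the uniform law (Theorem 2).

*Bayes optimality.* We compute the limiting Bayes risk of in-context sampling under logistic Gaussian process priors. The network attains it, and only the depth has to be tuned (Theorem 3).

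**Connections to prior work.** The guarantee for EFS in [4] takes $n\to\infty$ in fixed dimension. Fu et al. [5] prove minimax rates for pretrained diffusion transformers, with the data dimension and the dimension of the task family fixed. We treat growing dimension, about $d^k$ learnable parameters, and the exact limiting risk, with no training. Appendix A discusses further work and the origins of the proof techniques.

## 2 Preliminaries

### 2.1 Embeddings and target distributions

Tokens lie on $S=\{x\in\mathbb R^d:|x|=\sqrt d\}$, and $\operatorname{Norm}(x)=\sqrt d\,x/|x|$. Densities, the norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle_2$ refer to the uniform law $\sigma$. We write $\nabla$ for the spherical gradient and $\mathcal L$ for minus the spherical Laplacian.

The space $\mathcal H_l$ of degree-$l$ spherical harmonics has dimension $N_l\sim d^l/l!$ and reproducing kernel $Z_l$. On it, $\mathcal L$ acts as $\nu_l=l(l+d-2)/d$. Let $\Pi_l$ be the projection onto $\mathcal H_l$, applied to functions or measures, and let $f_l=\Pi_lf$. For a mean-zero function define

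$$
\|f\|_\flat=d^{-1/2}\sum_{l\ge1}l^2\|f_l\|_\infty .
$$

We call $f$ *flat* if $\|f\|_\flat$ is bounded by a constant independent of $d$. Our targets are

$$
dP=p\,d\sigma,\qquad p=\frac{e^H}{\int e^H\,d\sigma},\qquad H\text{ flat}.
$$

The function $H$ may have components of all degrees and depend on all coordinates. Lemma 1 gives $\mathrm{KL}(P\|\sigma)=\frac12\|H\|_2^2+o(1)$, which can be any constant.

The main example is the logistic Gaussian process prior [6]. Fix numbers $\xi_l>0$ with $\sum_l l^3\sqrt{\xi_l}<\infty$, and let

$$
H=\sum_{l\ge1}H_l,\qquad H_l\text{ independent isotropic Gaussians in }\mathcal H_l,\qquad \mathbb E\|H_l\|_2^2=\xi_l. \tag{1}
$$

Then $\mathbb E\|H\|_\flat$ is bounded uniformly in $d$ (Appendix D).

### 2.2 Closed-form diffusion process

The closed-form diffusion flow [3] starts at a standard Gaussian. Its law at time $t\le1$ is that of $tx_J+(1-t)\gamma$, where $J$ is a uniform index and $\gamma$ is standard Gaussian. After normalization to $S$, this law has the form

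$$
Q=\frac1n\sum_{i=1}^nK(x_i,\cdot) \tag{2}
$$

for a rotation-equivariant Markov kernel $K$.

### 2.3 Transformer

Fix any $\beta>0$. For a context with empirical measure $\mu$, the attention head is

$$
A_\mu(x)=\frac{\int y\,e^{\beta x\cdot y/d}\,d\mu(y)}{\int e^{\beta x\cdot y/d}\,d\mu(y)} .
$$

The *forward pass* starts from $x_i^0=x_i$ and applies $L$ layers with residual step $\eta$:

$$
x_i^{\ell+1}=\operatorname{Norm}\bigl(x_i^\ell-\eta A_{\mu^\ell}(x_i^\ell)\bigr),\qquad \mu^\ell=\frac1n\sum_i\delta_{x_i^\ell}.
$$

The *backward pass* draws $z^L\sim\sigma$ and applies the same head with the opposite sign:

$$
z^{\ell-1}=\operatorname{Norm}\bigl(z^\ell+\eta A_{\mu^\ell}(z^\ell)\bigr),\qquad \ell=L,\dots,1 .
$$

As in [2], this pass is explicit and reads the stored forward states. Let $\widehat P$ be the law of $z^0$ given the prompt, and let $\hat p$ be its density. We call $T=\eta L$ the *effective depth*.

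By $\eta=0$ we mean the continuous-depth limit, which is the standard self-attention dynamics on the sphere [7, 8]. In that limit nothing needs to be stored, because flipping the sign makes the context retrace its path.

## 3 Closed-form Diffusion in High Dimension

All limits are taken as $d\to\infty$, with $x_1,\dots,x_n$ i.i.d. from $P$.

**Theorem 1 (Closed-form diffusion needs exponentially long prompts).** *Let $H$ be flat and $\log n=o(d)$. Let $Q$ be given by (2), where the rotation-equivariant kernel $K$ may depend on $d$, $n$ and $H$. Then*

$$
\mathrm{KL}(P\|Q)\ge \mathrm{KL}(P\|\sigma)-o_{\mathbb P}(1).
$$

A kernel that retains a constant correlation with its input produces points near the prompt, where $P$ has almost no mass. A kernel that does not retain such a correlation erases $H$.

**Remark 1 (Relation to Biroli and Mézard [9]).** The failure of kernel estimators in high dimension is classical, and [9] analyzes them precisely for exponentially large $n$. Theorem 1 serves as a baseline on the class of targets used below.

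## 4 Physics of In-context Sampling

### 4.1 Observation: uniformity in the middle layer is sampling accuracy

Let $\kappa(x,y)=e^{\beta x\cdot y/d}/\int e^{\beta x\cdot y'/d}\,d\sigma(y')$, which is a Gaussian kernel on $S$. For the cloud $\mu_t$ at depth $t$, put

$$
w_t(x)=\int\kappa(x,y)\,d\mu_t(y),\qquad \mathcal E_t=\int w_t\,d\mu_t-1=\mathrm{MMD}_\kappa^2(\mu_t,\sigma).
$$

Take $\eta=0$. The forward velocity is $-(d/\beta)\nabla w_t/w_t$, so, as is well known [8],

$$
\frac{d\mathcal E_t}{dt}=-\frac{2d}{\beta}\int\frac{|\nabla w_t|^2}{w_t}\,d\mu_t\le0 .
$$

The discrepancy therefore falls during the forward pass and returns to its initial value during the backward pass.

Let $\Phi$ carry a held-out token to the middle layer. It is a diffeomorphism and $\widehat P=(\Phi^{-1})_\#\sigma$. Hence

$$
\mathrm{KL}(P\|\widehat P)=\mathrm{KL}(\Phi_\#P\|\sigma).
$$

Sampling succeeds exactly when held-out tokens become uniform in relative entropy. A small MMD does not imply this, and the next theorem determines when it happens.

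### 4.2 Theory: the law of the generated token

**Theorem 2 (Self-attention filters the log-density).** *Fix an integer $k\ge1$ and constants $\beta,M>0$. Suppose that*

$$
\|H\|_\flat\le M,\qquad d^k/M\le n\le d^M,\qquad T\le Md^{k-1},\qquad 0\le\eta\le d^{-2k}.
$$

*Set $\theta_l=1-\exp\bigl(-l(\beta/d)^{l-1}T\bigr)$ for $l\le k$, and $\theta_l=0$ for $l>k$. Define*

$$
W=\Pi_k(\mu_0-P),\qquad \widehat H=\sum_{l\le k}\theta_lH_l+\theta_kW .
$$

*Then, uniformly under these conditions,*

$$
\bigl\|\log\hat p-\widehat H+\tfrac12\|\widehat H\|_2^2\bigr\|_2=o_{\mathbb P}(1), \tag{3}
$$

$$
\mathrm{KL}(P\|\widehat P)=\frac12\sum_{l\ge1}(1-\theta_l)^2\|H_l\|_2^2+\frac{\theta_k^2N_k}{2n}+o_{\mathbb P}(1). \tag{4}
$$

*The discrepancy $\mathcal E$ is at least $(\beta/d)(\|H_1\|_2^2-o_{\mathbb P}(1))$ at the input. If $T\ge d^{k-1}/M$, it is $O_{\mathbb P}(d^{-k})$ in the middle layer.*

The first term of (4) is the structure that the network has not yet reached. The second is the sampling noise that it has fitted.

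Suppose that $H$ has degree at most $k$, that $n/d^k\to\infty$, and that $T/d^{k-1}\to\infty$ sufficiently slowly. Then the error tends to zero. Together with Theorem 1, this is an exponential separation in prompt length.

The output is also new. By (3), $\widehat P$ is close in total variation to a density with bounded $L^2$ norm. The generated token is therefore asymptotically orthogonal to every token of the prompt.

## 5 Bayes Optimality

Draw $H$ from (1). The Bayes risk is

$$
B_d(n)=\inf_Q\ \mathbb E\,\mathrm{KL}\bigl(P\,\|\,Q(\cdot\mid x_1,\dots,x_n)\bigr).
$$

The infimum is over all samplers, including computationally unbounded ones that know the prior.

**Theorem 3 (Self-attention attains the Bayes risk).** *Fix $k\ge1$ and $\beta>0$, and let $n/N_k\to\alpha\in(0,\infty)$. Then*

$$
B_d(n)\longrightarrow \mathcal R_k(\alpha):=\frac12\left(\frac{\xi_k}{1+\alpha\xi_k}+\sum_{l>k}\xi_l\right).
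$$

*If $\eta\le d^{-2k}$ and*

$$
T\sim\frac1k\Bigl(\frac d\beta\Bigr)^{k-1}\log(1+\alpha\xi_k),
$$

*then $\mathrm{KL}(P\|\widehat P)\to\mathcal R_k(\alpha)$ in probability.*

*If instead $d^k\ll n\ll d^{k+1}$, both limits equal $\frac12\sum_{l>k}\xi_l$, provided that $T/d^{k-1}\to\infty$ sufficiently slowly.*

At the optimal depth, $\theta_k=\alpha\xi_k/(1+\alpha\xi_k)$. Turning back before the cloud is fully uniform thus performs Bayesian shrinkage of the highest degree that the prompt can resolve.

## 6 Discussion and Limitations

**Failure at small depth.** Adibi et al. report a weaker U-shape in smaller models and suggest insufficient depth as a cause. In our model this failure has a sharp scale. If $T=o(d^{k-1})$, the error in (4) is at least $\frac12\sum_{l\ge k}\|H_l\|_2^2-o_{\mathbb P}(1)$, even when the prompt is long enough to determine $H_k$. The step size $d^{-2k}$ gives a polynomial number of layers and has not been optimized.

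**Scope.** Flat targets have bounded relative entropy with respect to $\sigma$. Strongly anisotropic laws and laws on manifolds are not covered. Theorem 1 concerns the exact unsmoothed flow and other samplers of the form (2). It is not a lower bound for every network that keeps its context fixed.

**Gap to pretrained models.** The forward pass uses full attention and prescribed weights. The results give a statistical reason for a U-shaped computation, but they do not show that training selects it or that causal language models perform it.

## References

[1] T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.

[2] A. Adibi, A. Jafari, M. Ghavamzadeh, H. Daneshmand. Transformers as in-context samplers: From closed-form diffusion to estimation-free sampling. arXiv:2609.08981.

[3] C. Scarvelis, H. Sáez de Ocáriz Borde, J. Solomon. Closed-form diffusion models. TMLR, 2025.

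[4] H. Daneshmand, A. Soleymani. Data generation without function estimation. arXiv:2507.08239.

[5] G. Fu, T. Wakayama, R. Kawata, A. Nitanda, W. S. Lee, T. Suzuki. Diffusion transformers are provably optimal in-context generators. arXiv:2610.05333.

[6] A. van der Vaart, J. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist., 2008.

[7] M. Sander, P. Ablin, M. Blondel, G. Peyré. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.

[8] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on transformers. Bull. AMS, 2025.

[9] G. Biroli, M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.

[10] G. Bruno, F. Pasqualotto, A. Agazzi. A multiscale analysis of mean-field transformers in the moderate interaction regime. arXiv:2509.25040.

[11] M. Smart, S. Ganguly, N. Metya, A. Morozov, A. Sengupta. Attention as in-context empirical Bayes: A two-stage view via particle dynamics. arXiv:2605.29351.

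[12] E. Tabak, E. Vanden-Eijnden. Density estimation by dual ascent of the log-likelihood. Commun. Math. Sci., 2010.

[13] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[14] L. Xiao, H. Hu, T. Misiakiewicz, Y. M. Lu, J. Pennington. Precise learning curves and higher-order scalings for dot-product kernel regression. NeurIPS, 2022.

[15] A. J. George, N. Macris. Asymptotic learning curves for diffusion models with random features score and manifold data. arXiv:2603.22962.

[16] H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz. Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.

[17] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields, 2009.

[18] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.

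[19] D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. Ann. Statist., 1997.

[20] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.

[21] O. Kellogg. On bounded polynomials in several variables. Math. Z., 1928.

[22] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[24] M. Rudelson. Random vectors in the isotropic position. J. Funct. Anal., 1999.

# Technical appendices

## A Related Work

**Attention as particle dynamics.** The model comes from [7, 8]. Bruno et al. [10] relate its repulsive and attractive versions to the forward and backward heat equations as $\beta\to\infty$. Smart et al. [11] interpret attention dynamics as empirical Bayes denoising. We keep $\beta$ fixed and let the dimension grow. Estimating a density by flowing data to a reference law goes back at least to [12].

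**Polynomial sample sizes.** Degree-by-degree learning at $n\asymp d^k$ is known for kernel regression [13, 14], which inspired our scaling. High-dimensional score matching with random features or lazy training is studied in [15, 16]. In our setting the data points themselves move, through $n$ coupled nonlinear equations, and the output density is the Jacobian of their flow.

**Techniques.** Functions with bounded gradient and small Hessian are nearly Gaussian [17], and Lemma 1 refines this principle. Leave-one-out trajectories are a standard tool in nonconvex estimation [18]. Lemma 5 uses a Łojasiewicz-type length argument. The link between Bayes risk and mutual information is classical [19].

## B Proof of Theorem 1

### B.1 Standard facts

Throughout the appendices, $d$ is large. Constants $c,C>0$ depend only on the fixed parameters and may change between lines. Harmonics are extended as homogeneous polynomials to the ball $\mathbb B=\{|x|\le\sqrt d\}$, and $D$ is the Euclidean derivative.

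**(F1)** For $Y\in\mathcal H_l$ and $q\ge2$, $\|Y\|_q\le(q-1)^{l/2}\|Y\|_2$ [20]. Also $\|Y\|_\infty\le\sqrt{N_l}\|Y\|_2$.

**(F2)** A homogeneous polynomial $Y$ of degree $l$ satisfies $\sup_{\mathbb B}|DY|\le l\,d^{-1/2}\|Y\|_\infty$ [21]. Hence $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ over a fixed net of $(5l)^d$ points.

**(F3)** A mean-zero $b$-Lipschitz function on $S$ satisfies $\int e^{qf}d\sigma\le e^{Cq^2b^2}$ for real $q$, and $\|f\|_q\le C\sqrt q\,b$ for $q\ge2$ [22]. For a function of a standard Gaussian vector and $q\ge2$, $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\||DF|\|_{L^q}$ [23].

**(F4)** Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite operators on a Hilbert space, with rank at most $r$ and norm at most $b$. Then $\delta=\mathbb E\|N^{-1}\sum_iA_i-\mathbb EA_1\|$ satisfies

$$
\delta^2\le CbN^{-1}\log(2rN)\,(\delta+\|\mathbb EA_1\|).
$$

This is Rudelson's argument [24]: symmetrize, and apply the matrix Khintchine inequality in the span of the ranges.

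By (F2), a flat $f$ has $|Df|\le C$ and $\|D^2f\|_{\rm op}\le Cd^{-1/2}$ on $\mathbb B$. By (F3), $f$ and $e^{\pm f}$ are bounded in $L^q$ for every fixed $q$. In particular, so are $p$, $1/p$ and $\log p$.

### B.2 Completion of the proof

Write $K=\int M_s\,\pi(ds)$, where $M_s(x,\cdot)$ is uniform on $\{y\in S:x\cdot y=sd\}$. By Laplace's formula, the eigenvalue of $M_s$ on $\mathcal H_l$ is $\mathbb E(s+\mathrm i\sqrt{1-s^2}\,u_1)^l$, with $u$ a uniform unit vector in $\mathbb R^{d-1}$. For $l\ge1$ its modulus is at most $(s^2+1/(d-1))^{1/2}$.

Choose $\epsilon\to0$ such that $\delta=2ne^{-\epsilon^2d/2}\to0$. The set $U=\bigcup_i\{y:|y\cdot x_i|>\epsilon d\}$ has $\sigma(U)\le\delta$. Let $f=\log p$ outside $U$ and $f=-\delta^{-1/4}$ on $U$. By Cauchy–Schwarz,

$$
\int f\,dP\ge\mathrm{KL}(P\|\sigma)-C\delta^{1/4}.
$$

For $|s|>\epsilon$, the measure $M_s(x_i,\cdot)$ is supported in $U$. Hence

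$$
\int e^fdQ\le e^{-\delta^{-1/4}}+1+\int_{|s|\le\epsilon}\frac1n\sum_i|M_s(p-1)(x_i)|\,\pi(ds).
$$

The last term has expectation at most $\|p\|_2^2(\epsilon^2+1/(d-1))^{1/2}=o(1)$. The inequality $\mathrm{KL}(P\|Q)\ge\int f\,dP-\log\int e^fdQ$ proves the theorem. ∎

## C Proof of Theorem 2

We construct a reference flow that removes one degree of $H$ at a time, and show that the tokens follow it. There are two difficulties. The relaxation rates differ by powers of $d$, which Lemma 5 handles. In addition, a potential that is small in $L^2$ could still exert a large force on an individual token, which a leave-one-out argument excludes.

We write $\mathcal H_{\le j}=\mathcal H_1\oplus\dots\oplus\mathcal H_j$, with projection $\Pi_{\le j}$.

### C.1 Exponentials and flows of flat functions

If $f,g$ are flat, then $\nabla f\cdot\nabla g$ is bounded and $Cd^{-1/2}$-Lipschitz. By (F3),

$$
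\|\nabla f\cdot\nabla g-\langle f,\mathcal Lg\rangle_2\|_q\le C_qd^{-1/2}. \tag{5}
$$

**Lemma 1.** *Fix $j\ge1$, and let $U$ be flat with $U_l=0$ for $l<j$. Then*

$$
\bigl\|\Pi_l\bigl(e^{U-\|U\|_2^2/2}-1-U\bigr)\bigr\|_2\le Cd^{-1/5}\qquad(0\le l\le j).
$$

*Consequently, for flat $H$ and $V$,*

$$
\log\int e^Hd\sigma=\tfrac12\|H\|_2^2+O(d^{-1/5}),\qquad \int V\,dP=\langle H,V\rangle_2+O(d^{-1/10}).
$$

*Proof.* Let $U^s=e^{-s\mathcal L}U$, which is flat, and let $F^s=\exp(U^s-\frac12\|U^s\|_2^2)$. Then

$$
(\partial_s+\mathcal L)F^s=F^s\bigl(\langle U^s,\mathcal LU^s\rangle_2-|\nabla U^s|^2\bigr).
$$

By (5) and Duhamel's formula, $\|F^s-e^{-s\mathcal L}F^0\|_2\le Csd^{-1/2}$.

Choose $s$ with $e^{-\nu_js}=d^{-1/4}$. Since $\nu_l-\nu_j\ge l-j$ for $l\ge j$, (F1) gives

$$
\|U^s\|_8\le\sum_{l\ge j}7^{l/2}e^{-\nu_ls}\|U_l\|_2\le Cd^{-1/4}.
$$

Taylor's formula then gives $\|F^s-1-U^s\|_2\le Cd^{-1/2}$. Therefore

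$$
\|e^{-s\mathcal L}(F^0-1-U)\|_2\le Cd^{-1/2}\log d .
$$

Inverting $e^{-s\mathcal L}$ on degrees at most $j$ costs a factor of at most $d^{1/4}$. This proves the first claim, and $j=1$, $l=0$ gives the second. For the third, bound the derivative at zero of the convex function $s\mapsto\log\int e^{H+sV}d\sigma$ by its difference quotients at $s=\pm d^{-1/10}$. ∎

Let $g_l\in\mathcal H_l$, $l\le k$, be flat. Let $F_l^\theta$ be the time-$\theta$ flow of $-\nabla g_l/\nu_l$. For $j\le k$ and $\theta\in[0,1]$, put

$$
\Psi_{j,\theta}=F_j^\theta\circ F_{j-1}^1\circ\dots\circ F_1^1,\qquad \Gamma_{j,\theta}=g_1+\dots+g_{j-1}+\theta g_j .
$$

These maps move every point by at most $C$. Call a function *small* if it is bounded by $C$ and has $L^q$ norm at most $C_qd^{-1/5}$ for every fixed $q$.

**Lemma 2.** *Write $\Psi=\Psi_{j,\theta}$, $\Gamma=\Gamma_{j,\theta}$ and $U=H-\Gamma$. Up to small errors, $\log\operatorname{Jac}\Psi$ equals $\Gamma-\frac12\|\Gamma\|_2^2$, and the log-density of $\Psi_\#P$ equals $U-\frac12\|U\|_2^2$.*

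*Proof.* Let $V$ be flat. Along $F_l$, its derivative is $-\nabla V\cdot\nabla g_l/\nu_l$. On the whole path starting at $x$, this differs by $O(d^{-1/2})$ from its value at $x$. By (5),

$$
V(\Psi x)=V(x)-\langle V,\Gamma\rangle_2+\text{small},
$$

and the same holds for each initial segment of the path.

The field $-\nabla g_l/\nu_l$ has divergence $g_l$. At time $s$ of the $l$-th flow, this equals $g_l(x)-s\|g_l\|_2^2+\text{small}$. Integrating gives the Jacobian formula.

By Lemma 1, the log-density at $\Psi x$ is

$$
U(x)-\tfrac12\|H\|_2^2+\tfrac12\|\Gamma\|_2^2+\text{small}=U(\Psi x)-\tfrac12\|U\|_2^2+\text{small}.
$$

The error remains small as a function of $\Psi x$, because $\|\operatorname{Jac}\Psi\|_2\le C$. ∎

### C.2 The dynamics in feature space

**Time scale.** The Funk–Hecke formula gives $\kappa=1+\sum_{l\ge1}\lambda_lZ_l$, with $\lambda_l=I_{l+d/2-1}(\beta)/I_{d/2-1}(\beta)$. By the Bessel series, uniformly in $l$,

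$$
\lambda_l=\frac{\beta^l\,(1+O(1/d))}{d(d+2)\cdots(d+2l-2)}. \tag{6}
$$

Set $r_l=\lambda_l/\lambda_k$ and

$$
\phi_t=(w_t-1)/\lambda_k=\sum_{l\ge1}r_l\Pi_l\mu_t .
$$

From now on, $t$ denotes effective depth multiplied by $d\lambda_k/\beta$. The forward pass ends at $t_*=d\lambda_kT/\beta\le C$. At all times, $c\le w_t\le C$ and $|\nabla w_t|\le Cd^{-1/2}$.

**Finite steps.** The context tokens follow paths on $S$ satisfying

$$
\dot x=-\nabla\phi_t(x)/w_t(x)+\zeta(t),\qquad|\zeta|\le d^{-k}. \tag{7}
$$

Moreover, each $x\in S$ starts a path satisfying (7) for which

$$
\log\hat p(x)=\int_0^{t_*}\Bigl(\frac{\mathcal L\phi_t}{w_t}+\frac{\nabla\phi_t\cdot\nabla w_t}{w_t^2}\Bigr)(x(t))\,dt+O(d^{-k}),\qquad|\log\hat p|\le Cd^k. \tag{8}
$$

For $\eta=0$, these are the flow equation and Liouville's formula. The last bound holds because the divergence in unscaled time is $O(d)$.

For $\eta>0$, note that $|A_\mu|\le\sqrt d$ and $\|DA_\mu\|_{\rm op}\le\beta$, since $DA_\mu$ is $\beta/d$ times a covariance matrix. Moving the query and all tokens by at most $\delta$ changes $A_\mu$ by $O(\delta)$ and $DA_\mu$ by $O(\delta/\sqrt d)$. A layer therefore equals the identity plus or minus $\eta$ times the tangential attention field, with a remainder of size $O(\eta^2\sqrt d)$ and derivative $O(\eta^2)$. In particular, each backward layer is a diffeomorphism whose log-Jacobian is $\eta$ times the divergence of that field, plus $O(\eta^2d)$.

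Join the successive positions of each token by geodesics, and do the same for the successive preimages of $x$ under the backward layers. The velocity error in rescaled time is $O(\eta d^{k-1/2})$. The accumulated log-Jacobian error is $O(T\eta d)$. This gives (7) and (8).

**Feature space.** Let $a_l=1$ for $l\le k$ and $a_l=d^{1/4}r_l$ for $l>k$. Let $\mathcal F$ be the Hilbert space of mean-zero functions with

$$
\|f\|^2=\sum_{l\ge1}\|f_l\|_2^2/a_l .
$$

Unmarked norms and inner products refer to $\mathcal F$. They agree with those of $L^2$ on $\mathcal H_{\le k}$. Evaluation at $x$ is represented by $\Upsilon(x)=\sum_la_lZ_l(x,\cdot)$. Thus

$$
\phi_t=Rm(t),\qquad m(t)=\frac1n\sum_i\Upsilon(x_i(t)),
$$

where $R$ acts as $r_l$ on $\mathcal H_l$ for $l\le k$, and as $d^{-1/4}$ on higher degrees.

For $Y\in\mathcal H_l$ we have $\int|DY|^2d\sigma=l(2l+d-2)d^{-1}\|Y\|_2^2$. Hence the entries of $D^aY$ are harmonics of degree $l-a$ whose squared norms sum to at most $C_al^{2a}\|Y\|_2^2$. By (6) and $N_l\le\binom{d+l-1}{l}$,

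$$
a_lN_{l-a}\le Cd^{k+1/4-a}\beta^l/(l-a)!,\qquad\text{and}\qquad a_l\le Cd^{1/4}(\beta/d)^{l-k}\ \text{ for }l>k .
$$

Apply (F1) in each degree and sum using Cauchy–Schwarz. For $0\le a\le k+2$ and fixed $q$, this gives

$$
\sup_{\mathbb B}|D^af|_{\rm HS}\le Cd^{(k-a)/2+1/8}\|f\|,\qquad \bigl\||D^af|_{\rm HS}\bigr\|_q\le C_q\|f\|. \tag{9}
$$

Both bounds also hold with $\mathcal Lf$ on the left, since $\nu_l\le l^2$.

For a constant $\rho$ chosen below, define

$$
[f](x)=\sup_y\bigl(|Df(y)|+\|D^2f(y)\|_{\rm op}\bigr),\qquad\{f\}(x)=\sup_y|\mathcal Lf(y)|,
$$

where $y$ ranges over the points of $\mathbb B$ within distance $\rho$ of $x$. On this neighborhood, $|\nabla f|\le[f](x)$, and both $f$ and $\nabla f$ are $C[f](x)$-Lipschitz. Flat functions satisfy $[f]\le C$.

Taylor expansion with remainder of order $k+2$, together with (9), yields

$$
[f](x)\le C\Bigl(\|f\|+\sum_{a=1}^{k+1}|D^af(x)|_{\rm HS}\Bigr), \tag{10}
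$$

$$
\|[f]\|_q+\|\{f\}\|_q\le C_q\|f\|,\qquad\|[f]\|_\infty\le C\Lambda\|f\|,\qquad\Lambda:=d^{(k-1)/2+1/8}. \tag{11}
$$

Note that $\Lambda^2/n\le Cd^{-3/4}$. Since $\|p\|_2\le C$, the moment bounds also hold under $P$.

### C.3 The reference flow

For $I\subset\{1,\dots,n\}$, let $W_I=n^{-1}\sum_{i\in I}(Z_k(x_i,\cdot)-p_k)$.

**Lemma 3.** *For each fixed $I$, with probability at least $1-e^{-d}$,*

$$
\|W_I\|_\flat\le C\bigl(\sqrt{|I|/n}+d^{-1/2}\bigr).
$$

*Proof.* Fix $x$ and let $Y_i=Z_k(x_i,x)/\sqrt{N_k}$. Let $\gamma_i$ be independent standard Gaussians. By (F1), for integers $r\ge1$,

$$
\mathbb EY_i^{2r}\le\|p\|_2(4r)^{kr}\le C^{2r}\,\mathbb E|\gamma_i|^{2kr}.
$$

Symmetrize, compare even moments term by term, and apply (F3):

$$
\Bigl\|\sum_{i\in I}(Y_i-\mathbb EY_i)\Bigr\|_{L^{2d}}\le C\Bigl\|\sum_{i\in I}\operatorname{sgn}(\gamma_i)|\gamma_i|^k\Bigr\|_{L^{2d}}\le C\sqrt d\,\Bigl\|\Bigl(\sum_{i\in I}\gamma_i^{2k-2}\Bigr)^{1/2}\Bigr\|_{L^{2d}}.
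$$

The last norm is at most $C(\sqrt{|I|}+d^{(k-1)/2})$. This is clear for $k=1$. For $k\ge2$ it follows from (F3), since the $\ell^{2k-2}$ norm is 1-Lipschitz. Apply Markov's inequality on the net in (F2), and multiply by $\sqrt{N_k}/n\le Cn^{-1/2}$. ∎

From now on, take

$$
g_l=H_l\quad(l<k),\qquad g_k=H_k+W .
$$

These functions are flat with probability tending to one. Choose $\rho$ so that, on this event, the maps $\Psi_{j,\theta}$ move points by at most $\rho-2$.

**Lemma 4.** *With probability tending to one, the $g_l$ are flat and the following hold.*

1. *For all $f\in\mathcal F$, $\ n^{-1}\sum_i[f](x_i)^2\le C\|f\|^2$.*
2. *$\|m(0)\|\le d^{1/6}$ and $\|w_0-1\|_\infty\le d^{-1/3}$.*
3. *For $j\le k$ and $\theta\in[0,1]$, put $y_i=\Psi_{j,\theta}x_i$ and define $\bar G$ by $\langle f,\bar Gg\rangle=n^{-1}\sum_i(\nabla f\cdot\nabla g)(y_i)$. Then, for all such $j$ and $\theta$,*

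$$
\langle f,\bar Gf\rangle\ge c\|f\|^2\qquad(f\in\mathcal H_{\le k}), \tag{12}
$$

$$
\Bigl\|\frac1n\sum_i\Pi_{\le j}\Upsilon(y_i)-(1-\theta)g_j\Bigr\|\le d^{-c}, \tag{13}
$$

$$
\|\Pi_{\le j}\bar Gg_j-\nu_jg_j\|\le d^{-c}. \tag{14}
$$

*Proof.* The quadratic forms $\sum_{a=1}^{k+1}|D^af(x_i)|_{\rm HS}^2$ have polynomial rank, norm at most $C\Lambda^2$, and bounded mean. Part 1 follows from (F4) and (10).

For part 2, (9) gives

$$
\mathbb E\|m(0)\|^2\le n^{-1}\sup_x\|\Upsilon(x)\|^2+\|p\|_2^2\le Cd^{1/4}. \tag{15}
$$

Also $\|w_0-1\|_\infty^2\le\kappa(x,x)\mathcal E_0$ and $\mathbb E\mathcal E_0\le C/n+\|p\|_2^2\max_l\lambda_l\le C/d$. Markov's inequality gives both claims.

For part 3, divide the indices into $\lceil d^{1/4}\rceil$ blocks of nearly equal size. Let $\Omega$ be the event that part 1 holds, $W$ is flat, and $\|W_I\|_\flat\le Cd^{-1/8}$ for every block $I$. Its probability tends to one.

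Fix $j$ and $\theta$. For each block, construct $\Psi^I$ using $g_k-W_I$ in place of $g_k$. This map is independent of the tokens in $I$. On $\Omega$, it is uniformly within $Cd^{-1/8}$ of $\Psi_{j,\theta}$. By part 1, replacing each $y_i$ by $y_i'=\Psi^Ix_i$, where $i\in I$, changes $\bar G$ and the average in (13) by $O(d^{-1/8})$.

Condition on the tokens outside $I$, and suppose that $g_k-W_I$ is flat. The points $y_i'$, $i\in I$, are then i.i.d. with a density $\tilde p$. By Lemma 2, $\|\tilde p\|_2+\|1/\tilde p\|_2\le C$. For $f\in\mathcal H_{\le k}$,

$$
\nu_1\|f\|^2\le\int|\nabla f|^2d\sigma\le\Bigl(\int|\nabla f|^2\tilde p\,d\sigma\Bigr)^{1/2}\|\nabla f\|_4\,\|1/\tilde p\|_2^{1/2}.
$$

By (11), the conditional mean of the block's Gram operator lies between $c$ and $C$ on $\mathcal H_{\le k}$. By (F4), its expected deviation from this mean is $O(d^{-1/4}\sqrt{\log d})$.

Next, the vectors $\Pi_{\le j}(\Upsilon(y_i')-\Upsilon(x_i))$ have norm at most $C\Lambda$. Their block average differs from $\Pi_{\le j}(\tilde p-p)$ by $O(\Lambda/\sqrt{|I|})=O(d^{-1/4})$ in root mean square. Lemmas 1 and 2 give, on $\Omega$,

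$$
\Pi_{\le j}\tilde p=H_j-\theta g_j+O(d^{-1/8}).
$$

Since $N_l/n\le C/d$ for $l<k$, we also have $\Pi_{\le j}(\mu_0-P)=g_j-H_j+O(d^{-1/2})$ in root mean square.

Now average over the blocks. The left side of (13), restricted to $\Omega$, has expectation $O(d^{-1/8})$. So does the distance from $\Pi_{\le k}\bar G\Pi_{\le k}$ to the set of operators bounded below by $c$ on $\mathcal H_{\le k}$. Apply Markov's inequality at level $d^{-1/16}$ on a grid of values of $\theta$ with mesh $d^{-1/32}$. Both quantities are $C$-Lipschitz in $\theta$ by part 1, so (12) and (13) follow.

Finally, let $v(\theta)$ be the vector inside the norm in (13). Its derivative $v'=g_j-\Pi_{\le j}\bar Gg_j/\nu_j$ is $C$-Lipschitz. Taylor's formula gives $\|v'\|\le C(\sup\|v\|)^{1/2}$, which is (14) after decreasing $c$. ∎

### C.4 Stability independent of the relaxation rates

Write $\tilde t=t+1/r_1$. For a scalar or vector function $u$ on a time interval $J$, and for $z\in\mathcal F$, define

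$$
\mathcal N_J(u)=\int_J\|u\|\,dt+\Bigl(\int_J\tilde t\,\|u\|^2dt\Bigr)^{1/2},\qquad |z|_t^2=\|z\|^2+\tilde t\,\langle z,Rz\rangle .
$$

We abbreviate $\mathcal N_{[0,t]}$ to $\mathcal N_t$.

**Lemma 5.** *Let $\mathcal V$ be $\mathcal F$, or $\mathcal H_{\le j}$ with $j\le k$. Let $G(t)$ be a measurable family of self-adjoint operators on $\mathcal V$. Suppose that $\|G\|\le C$, and that $\langle f,Gf\rangle\ge c\|f\|^2$ on $\mathcal V\cap\mathcal H_{\le k}$. If*

$$
\dot z=-GRz+h
$$

*on an interval $J\subset[0,t_*]$ with left endpoint $s$, then*

$$
\sup_{t\in J}|z(t)|_t+\mathcal N_J(Rz)\le C'\bigl(|z(s)|_s+\mathcal N_J(h)\bigr),
$$

*where $C'$ does not depend on $d$.*

*Proof.* First let $\mathcal V=\mathcal H_{\le j}$, $h=0$ and $z(s)\ne0$. Put

$$
E=\langle z,Rz\rangle,\qquad\ell(t)=\|z(s)\|+C\int_s^t\|Rz\|\ \ge\ \|z(t)\|.
$$

Since $\dot E\le-2c\|Rz\|^2$, the ratio $E/\ell^2\le r_1$ is nonincreasing. Divide $J$ into at most $j$ intervals on which $2r_{l+1}\le E/\ell^2<2r_l$, reading $r_{j+1}$ as zero. On such an interval,

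$$
\|Rz\|^2\ge r_l(E-r_{l+1}\|z\|^2)\ge r_lE/2,\qquad\text{so}\qquad\frac d{dt}\sqrt E\le-c\sqrt{r_l/2}\,\|Rz\|.
$$

The integral of $\|Rz\|$ over the interval is therefore at most $2/c$ times the initial value of $\ell$. Thus $\ell$ grows by a factor of at most $1+2C/c$ on each interval. For general $h$, Duhamel's formula now gives

$$
\sup_J\|z\|+\int_J\|Rz\|\le C'\Bigl(\|z(s)\|+\int_J\|h\|\Bigr).
$$

The weighted terms are bounded by integrating

$$
\frac d{dt}(\tilde tE)\le\|z\|\,\|Rz\|-c\,\tilde t\,\|Rz\|^2+c^{-1}\tilde t\,\|h\|^2 .
$$

If $\mathcal V=\mathcal F$, apply this result to $\Pi_{\le k}z$ and treat the higher degrees as forcing. Since $t_*\le C$, their contribution is at most $Cd^{-1/4}\sup\|z\|$. It can be absorbed, because $\sup\|z\|\le\|z(s)\|+C\mathcal N_J(Rz)+\mathcal N_J(h)$. ∎

### C.5 Uniform error control

Let $t_0=0$, $t_j=\sqrt d/r_j$ for $1\le j<k$, and $t_k=\infty$. On *stage $j$*, the interval $[t_{j-1},t_j)$, define

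$$
\theta(t)=1-e^{-r_j\nu_j(t-t_{j-1})},\qquad b(t)=r_j(1-\theta(t)),\qquad\bar\phi_t=b(t)g_j,\qquad\bar x(t)=\Psi_{j,\theta(t)}x .
$$

Then $\dot{\bar x}=-\nabla\bar\phi_t(\bar x)$, apart from jumps of size $O(e^{-\sqrt d/2})$ between stages. Since $r_j\tilde t_{j-1}\le C$, we have $\mathcal N_{t_*}(b)\le C$.

We use the following form of Gronwall's inequality for continuous $u\ge0$:

$$
u(t)\le\delta+C\mathcal N_t(bu)\ \text{ for all }t\quad\Longrightarrow\quad u\le C'\delta. \tag{16}
$$

Indeed, squaring and applying Cauchy–Schwarz gives $u(t)^2\le2\delta^2+C\int_0^t(b+\tilde sb^2)u^2\,ds$.

Let $\psi=\phi-\bar\phi$. Let $t^\dagger$ be the largest $t\le t_*$ such that

$$
\max_i\mathcal N_t\bigl([\psi](x_i)\bigr)\le1/\log d. \tag{17}
$$

In Steps 1–3 we work on the event of Lemma 4, with $t\le t^\dagger$.

**Step 1: the tokens follow the reference flow.** While all tokens are within distance $\rho$ of their starting points, $\|w_t-w_0\|_\infty\le Cd^{-1/2}$, and so $\|w_t-1\|_\infty\le Cd^{-1/3}$. While a path satisfying (7) is also within distance $\rho$ of its starting point $x$,

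$$
|\dot x-\dot{\bar x}|\le C[\psi](x)+Cb\bigl(|x(t)-\bar x(t)|+d^{-1/3}\bigr)+d^{-k}.
$$

By Gronwall's inequality,

$$
|x(t)-\bar x(t)|\le C\Bigl(\int_0^t[\psi](x)\,ds+d^{-1/3}\Bigr). \tag{18}
$$

By continuity and the choice of $\rho$, this holds up to $t^\dagger$ for every context token. It also holds for every other path with $\int_0^{t^\dagger}[\psi](x)\,ds\le1/\log d$.

Define $G(t)$ by

$$
\langle f,Gg\rangle=\frac1n\sum_i\frac{\nabla f\cdot\nabla g}{w_t}(x_i(t)).
$$

Then $\dot m=-GRm+O(d^{-k})$. Every token is within $o(1)$ of its reference position, so $\|G-\bar G\|=o(1)$ by Lemma 4(1). By (12), $G$ satisfies the hypotheses of Lemma 5. In particular, $\|m(t)\|\le Cd^{1/6}$.

Minkowski's inequality, (18) and Lemma 4(1) also give

$$
\Bigl(\frac1n\sum_i|x_i(t)-\bar x_i(t)|^2\Bigr)^{1/2}\le C\bigl(\mathcal N_t(\psi)+d^{-1/3}\bigr). \tag{19}
$$

Since $[g_j]\le C$, Cauchy–Schwarz gives the same bound for $\|(G-\bar G)g_j\|$.

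**Step 2: the potential follows the reference potential.** On stage $j$, let $z=\Pi_{\le j}m-(1-\theta)g_j$. Then $\psi=Rz+\psi_{>j}$, where $\psi_{>j}$ is the part of $Rm$ of degree above $j$.

Over this stage, $\mathcal N(\psi_{>j})\le Ct_jr_{j+1}d^{1/6}\le Cd^{-1/3}$ if $j<k$. If $j=k$, then $\mathcal N(\psi_{>j})\le Cd^{-1/4}d^{1/6}=Cd^{-1/12}$.

Since $\dot\theta=\nu_jb$,

$$
\dot z=-\Pi_{\le j}GRz+h,\qquad h=-\Pi_{\le j}G\psi_{>j}-b\,(\Pi_{\le j}Gg_j-\nu_jg_j)+O(d^{-k}).
$$

By (14) and Step 1,

$$
\|h\|\le C\|\psi_{>j}\|+Cb\bigl(\mathcal N_t(\psi)+d^{-c}\bigr)+Cd^{-k}.
$$

We prove by induction on $j$ that

$$
\mathcal N_t(\psi)+|z(t)|_t\le Cd^{-c}. \tag{20}
$$

At the start of stage $j$, the components of $z$ of degree below $j$ are inherited from the previous stage, up to an exponentially small change. The new component is $\Pi_jm-g_j$. Its norm is at most $Cd^{-c}$, by (13) at $\theta=0$, (19) and the induction hypothesis. Since $r_j\tilde t_{j-1}\le C$, the initial value of $|z|_t$ is at most $Cd^{-c}$. Lemma 5 and (16) give (20) on stage $j$.

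**Step 3: removing one token has little effect.** Fix $i$. Run the tokens $u\ne i$ from their original positions under

$$
\dot x_u'=-\frac{\nabla\phi'}{w'}(x_u'),\qquad m'=\frac1n\sum_{u\ne i}\Upsilon(x_u'),\qquad\phi'=Rm',\qquad w'=\frac1n\Bigl(1+\sum_{u\ne i}\kappa(\cdot,x_u')\Bigr).
$$

This system is defined for all time and does not depend on $x_i$. Put

$$
\epsilon=d^{-k/2+1/8},\qquad\Delta(t)=\mathcal N_t(\phi-\phi'),\qquad\delta_u(t)=\sup_{s\le t}|x_u(s)-x_u'(s)|,
$$

and let $\delta=(n^{-1}\sum_{u\ne i}\delta_u^2)^{1/2}$. Note that $\Lambda\epsilon=d^{-1/4}$. We claim that

$$
\Delta(t^\dagger)\le C\epsilon. \tag{21}
$$

By continuity, it suffices to prove $\Delta\le C\epsilon$ and $\max_u\delta_u=o(1)$ while $\Delta\le\epsilon\log d$ and $\max_u\delta_u\le1$.

We have $\|w-w'\|_\infty\le C(d^{-k}+d^{-1/2}\delta)$. Also $[\phi](x_u)\le Cb+[\psi](x_u)$, whose time integral is bounded by (17). Subtracting the equations of motion and applying Gronwall's inequality gives

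$$
\delta_u(t)\le C\Bigl(\int_0^t[\phi-\phi'](x_u)\,ds+d^{-1/2}\delta(t)+d^{-k}\Bigr).
$$

Lemma 4(1) yields $\delta\le C(\Delta+\epsilon)$. Then (11) yields $\max_u\delta_u\le C\Lambda\epsilon\log d=o(1)$.

The omitted token contributes at most $C\Lambda^2/n=o(1)$ to $G$. Thus the operator $G'$ of the new system satisfies $\|G-G'\|=o(1)$, and Lemma 5 applies to it.

The difference $y=m-m'$ satisfies $\|y(0)\|=\|\Upsilon(x_i)\|/n\le C\epsilon$ and

$$
\dot y=-G'Ry+h,\qquad h=-(G-G')\phi+O(d^{-k}).
$$

With $\tilde\delta_u=\delta_u+\delta+\epsilon$, Cauchy–Schwarz and Lemma 4(1) give

$$
\|h\|\le C\Bigl(\frac1n\sum_{u\ne i}[\phi](x_u)^2\,\tilde\delta_u^2\Bigr)^{1/2}+\frac{C\Lambda}n[\phi](x_i)+Cd^{-k}.
$$

The last two terms contribute $O(\epsilon)$ to $\mathcal N_t(h)$. In the first, use $[\phi]\le Cb+[\psi]$. The part containing $b$ contributes at most $C\mathcal N_t(b\Delta)+C\epsilon$. For the other part, (17) and the monotonicity of $\tilde\delta_u$ give

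$$
\int_0^t\tilde s\,\frac1n\sum_{u\ne i}[\psi](x_u)^2\,\tilde\delta_u^2\,ds\le\frac{C(\Delta(t)+\epsilon)^2}{\log^2d}.
$$

Since $\int_0^{t_*}ds/\tilde s\le C\log d$, passing from this weighted $L^2$ norm to $\mathcal N_t$ costs a factor $C\sqrt{\log d}$. Lemma 5 therefore gives

$$
\Delta(t)\le C\epsilon+C\mathcal N_t(b\Delta)+C(\log d)^{-1/2}\Delta(t).
$$

Absorb the last term and apply (16). This proves (21), uniformly in $i$.

**Step 4: the stopping time equals $t_*$.** Define $\bar\phi'$ using $g_k-W_{\{i\}}$ in place of $g_k$, and let $\psi'=\phi'-\bar\phi'$. This process is independent of $x_i$. Since $\|W_{\{i\}}\|\le C\epsilon$, (20) and (21) show that, on the event of Lemma 4,

$$
\mathcal N_{t^\dagger}(\psi-\psi')\le C\epsilon,\qquad\mathcal N_{t^\dagger}(\psi')\le d^{-c_1}
$$

for a constant $c_1>0$.

On the whole probability space, let $s_i$ be the largest $t\le t_*$ with $\mathcal N_t(\psi')\le d^{-c_1}$. It is also independent of $x_i$. Condition on the other tokens. Minkowski's inequality and (11) give, for every fixed $q\ge2$,

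$$
\bigl\|\mathcal N_{s_i}([\psi'](x_i))\bigr\|_{L^q}\le C_qd^{-c_1}.
$$

Choose $q>2M/c_1$. By Markov's inequality and a union bound, with probability tending to one, $\mathcal N_{s_i}([\psi'](x_i))\le d^{-c_1/2}$ for all $i$.

On the event of Lemma 4 we have $s_i\ge t^\dagger$. The uniform bound in (11) then gives

$$
\max_i\mathcal N_{t^\dagger}([\psi](x_i))\le d^{-c_1/2}+C\Lambda\epsilon<1/\log d .
$$

By continuity, $t^\dagger=t_*$.

### C.6 Completion of the proof

Fix a prompt in the events above, so that $\mathcal N_{t_*}(\psi)\le Cd^{-c}$. By (11) and Markov's inequality, the set of $x$ with $\int_0^{t_*}[\psi](x)\,dt>1/\log d$ has $\sigma$-measure smaller than any fixed power of $1/d$. Since $|\log\hat p|\le Cd^k$, this set is negligible in (3).

For the remaining $x$, compare (8) with $\int_0^{t_*}\mathcal L\bar\phi_t(\bar x(t))\,dt$. Using (18), $|w_t-1|\le Cd^{-1/3}$ and $|\nabla w_t|\le Cd^{-1/2}$, the difference is at most

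$$
C\int_0^{t_*}\bigl([\psi](x)+\{\psi\}(x)\bigr)dt+Cd^{-1/3}\Bigl(1+\sum_{l\le k}|g_l(x)|\Bigr).
$$

Its $L^2$ norm is $O(d^{-c})$.

Let $t_*$ lie in stage $j$. Up to an exponentially small error, the reference integral is $\log\operatorname{Jac}\Psi_{j,\theta(t_*)}(x)$. By (6),

$$
r_l\nu_lt_*=l(\beta/d)^{l-1}T\,(1+O(1/d))\qquad(l\le k).
$$

Also $r_lt_*\ge\sqrt d$ for $l<j$, while $r_lt_*\le Cd^{-1/2}$ for $j<l\le k$, and $r_jt_{j-1}\le Cd^{-1/2}$. Hence $\|\Gamma_{j,\theta(t_*)}-\widehat H\|_2\le Cd^{-1/2}$. Lemma 2 now proves (3).

Since $\widehat H$ is flat, (3) and Lemma 1 give

$$
\mathrm{KL}(P\|\widehat P)=\tfrac12\|H\|_2^2-\langle H,\widehat H\rangle_2+\tfrac12\|\widehat H\|_2^2+o_{\mathbb P}(1)=\tfrac12\|H-\widehat H\|_2^2+o_{\mathbb P}(1).
$$

By (F1), the covariance $\Sigma$ of $Z_k(x_1,\cdot)$ has bounded operator norm. Thus $\langle W,H_k\rangle_2$ has mean zero and variance $O(1/n)$. The diagonal terms of $\|W\|_2^2$ sum to $(N_k+O(\sqrt{N_k}))/n$. The off-diagonal sum has mean zero and variance at most $2\operatorname{tr}(\Sigma^2)/n^2\le CN_k/n^2$. This proves (4).

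It remains to bound the discrepancy. At the input,

$$
\mathcal E_0\ge\lambda_1\|\Pi_1\mu_0\|_2^2\ge\lambda_1\Bigl(2\int H_1\,d\mu_0-\|H_1\|_2^2\Bigr)=\lambda_1\bigl(\|H_1\|_2^2+o_{\mathbb P}(1)\bigr).
$$

In the middle layer, $\mathcal E=\lambda_k\langle m,Rm\rangle$. If $T\ge d^{k-1}/M$, then $t_*\ge c$ lies in stage $k$. By (20), degrees at most $k$ contribute $O(1)$ to $\langle m,Rm\rangle$. By Lemma 5 and (15), higher degrees contribute at most $Cd^{-1/4}(\|m(0)\|^2+1)=O_{\mathbb P}(1)$. Hence $\mathcal E=O_{\mathbb P}(d^{-k})$. ∎

## D Proof of Theorem 3

### D.1 Risk of the transformer

For each $x$, the variable $H_l(x)$ is Gaussian with variance $\xi_l$. The net in (F2) gives $\mathbb E\|H_l\|_\infty\le Cl\sqrt{\xi_ld}$, so $\mathbb E\|H\|_\flat\le C$. Theorem 2 can therefore be applied conditionally on $H$.

In probability, $\|H_l\|_2^2\to\xi_l$ and $\sum_{l>k}\|H_l\|_2^2\to\sum_{l>k}\xi_l$. At the stated depth, $\theta_l\to1$ for $l<k$ and $\theta_k\to\alpha\xi_k/(1+\alpha\xi_k)$. Substituting in (4) gives $\mathrm{KL}(P\|\widehat P)\to\mathcal R_k(\alpha)$ in probability.

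By Jensen's inequality, $p\le e^H$. Thus $\mathbb E\int p^qd\sigma\le C_q$, and $\mathrm{KL}(P\|\sigma)\le\|p\|_2^2$ is uniformly integrable. For $0<\epsilon<1$, the loss of the sampler $(1-\epsilon)\widehat P+\epsilon\sigma$ is at most

$$
\min\bigl\{\mathrm{KL}(P\|\widehat P)-\log(1-\epsilon),\ \mathrm{KL}(P\|\sigma)-\log\epsilon\bigr\}.
$$

Taking expectations, then $d\to\infty$, and then $\epsilon\to0$ gives

$$
\limsup_dB_d(n)\le\mathcal R_k(\alpha). \tag{22}
$$

### D.2 A lower bound on the information in the prompt

Let $X=(x_1,\dots,x_n)$. The posterior predictive distribution attains the Bayes risk, so $B_d(i)=I(H;x_{i+1}\mid x_1,\dots,x_i)$. The chain rule and the independence of the $H_l$ give

$$
\sum_{i<n}B_d(i)=I(H;X)\ge\sum_lI(H_l;X). \tag{23}
$$

Let $V=V(X)$ take values in $\mathcal H_l$. Shannon's rate–distortion bound for a Gaussian vector, applied to the best scalar multiple of $V$, states that

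$$
I(H_l;X)\ge-\frac{N_l}2\log\Bigl(1-\frac{(\mathbb E\langle H_l,V\rangle_2)^2}{\xi_l\,\mathbb E\|V\|_2^2}\Bigr). \tag{24}
$$

For $l=k$, take $V=\theta_k^{-1}\Pi_k\log\hat p$, projected onto the ball of radius $1+\sqrt{\xi_k+1/\alpha}$. By (3) and the estimates on $W$ in C.6, $V=H_k+W+o_{\mathbb P}(1)$. Since $V$ is bounded, $\mathbb E\langle H_k,V\rangle_2\to\xi_k$ and $\mathbb E\|V\|_2^2\to\xi_k+1/\alpha$. Thus

$$
I(H_k;X)\ge\tfrac12N_k\bigl(\log(1+\alpha\xi_k)-o(1)\bigr).
$$

For fixed $l>k$, take $V=\Pi_l\mu_0$. Then $\mathbb E\|V\|_2^2\le N_l/n+C$. By Lemma 1 and uniform integrability, $\mathbb E\langle H_l,V\rangle_2=\mathbb E\int H_l\,dP\to\xi_l$. Since $N_l/n\to\infty$, (24) gives

$$
I(H_l;X)\ge\tfrac12n(\xi_l-o(1)).
$$

### D.3 Completion of the proof

Let $f_d(a)=B_d(\lfloor aN_k\rfloor)$. These functions are nonincreasing, and they are bounded by $\mathbb E\,\mathrm{KL}(P\|\sigma)\le C$. Use finitely many degrees in (23), and then let their number grow. For every $\alpha>0$, this gives

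$$
\liminf_d\int_0^\alpha f_d(a)\,da\ge\frac12\log(1+\alpha\xi_k)+\frac\alpha2\sum_{l>k}\xi_l=\int_0^\alpha\mathcal R_k(a)\,da .
$$

By (22), $\limsup_df_d(a)\le\mathcal R_k(a)$ for every $a>0$. Hence $f_d\to\mathcal R_k$ in $L^1$ on bounded intervals. Since $f_d$ is monotone and $\mathcal R_k$ is continuous, the convergence is locally uniform on $(0,\infty)$. This proves that $B_d(n)\to\mathcal R_k(\alpha)$.

Finally, suppose that $d^k\ll n\ll d^{k+1}$. By monotonicity, every limit point of $B_d(n)$ lies between $\mathcal R_{k+1}(a)$ and $\mathcal R_k(1/a)$ for all $a>0$. Both bounds tend to $\frac12\sum_{l>k}\xi_l$ as $a\to0$. For fixed $\tau>0$ and $T\sim(\tau/k)(d/\beta)^{k-1}$, formula (4) tends to

$$
\tfrac12e^{-2\tau}\xi_k+\tfrac12\sum_{l>k}\xi_l .
$$

Letting $\tau\to\infty$ sufficiently slowly completes the proof. ∎
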